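\documentclass[aps,nofootinbib,reprint,amsmath,amssymb,onecolumn,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{csquotes}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{From two-state bandits to many states: a sharp comparison of optimal regrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Two-armed bandits with two hidden states can be solved exactly, and were recently proposed as a minimal model in which to assess information-directed sampling. We determine how much their solutions say about bandits with more states. The optimal discounted Bayesian regret can be bounded from below by splitting the prior into beliefs on two states each. For two Bernoulli arms, $n$ states and effective horizon $T$, we prove that the best such bound is accurate up to a factor of order $\min\{\log n,\log\log T\}$, for every prior and all biases. We construct bandits on which this order is attained. If each arm has $d$ possible rewards, the worst-case factor is of order $\min\{\log n,\,T,\,d+\log\log T\}$. The upper bounds follow from a Helly-type theorem for $K$ arms: regret targets that can be met on every $K$ states can be met on all states at once, after multiplication by $O(K^4)$ times the same factor. With $K-1$ states in place of $K$, no finite factor suffices in general.
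\end{abstract}

\maketitle

\section{Introduction}

\begin{displayquote}
``To see a World in a Grain of Sand'' ---William Blake, Auguries of Innocence
\end{displayquote}

\noindent An agent that learns by acting usually entertains many hypotheses about its environment. Suppose that it would know how to behave if only two of them were left. Does it then know how to behave in front of all of them? Or is there a cost of learning that no pair of hypotheses reveals?

Multi-armed bandits give these questions a precise form \cite{LS}. With geometric discounting and independent arms, the optimal policy is given by Gittins indices \cite{Gittins}. When the arms depend on a common hidden state, no comparable solution is available in general. The case of two arms and two states is an exception. After the work of Feldman \cite{Feldman} and Kelley \cite{Kelley}, Keener \cite{Keener} showed that its optimal policy, with or without discounting, is a threshold rule whose threshold can be computed from a series.

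Hirling, Nicoletti and Celani \cite{HNC} use the two-state Bernoulli bandit to compare information-directed sampling (IDS) \cite{RVR} with the optimal policy. They find bounded regret for symmetric coins and logarithmic regret when one coin is fair. They liken the model to the hydrogen atom, a solvable system that guides the study of larger ones. Since the two-state optimum is known, we ask how far results about it can be carried beyond two states.

Comparisons between two states are the usual source of lower bounds for bandits. For a fixed problem and a horizon tending to infinity, they lead to the exact coefficient of the logarithmic regret \cite{LR,GL}, which a version of IDS attains in linear bandits \cite{KLVS}. That coefficient does not give the size of the regret when it vanishes \cite{BPR,LM}, or when the horizon is too short for the asymptotic regime \cite{GMS}. The general non-asymptotic theory of Foster et al.\ \cite{FKQR} concerns the worst case over a class of models. Guarantees relative to the Bayes-optimal policy are known for other objectives, such as the total reward \cite{GM} or the number of mistakes \cite{SV}. We are not aware of an earlier result that determines how accurate two-state lower bounds are for an arbitrary prior at an arbitrary horizon.

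The goal of this work is to determine that accuracy. Consider two arms with at most $d$ possible rewards each, at most $n$ states, and a discount factor $1-1/T$. We show that the largest possible ratio between the optimal regret and its best two-state lower bound is, up to universal constants,
\begin{equation}
\Lambda(n,d,T)=\min\bigl\{\ln n,\ T,\ d+\ln(1+\ln T)\bigr\}.
\label{eq:Lambda}
\end{equation}
For two coins, two-state problems therefore give the optimal regret up to a doubly logarithmic factor, however many states there are and however the coins are correlated. The factor cannot be removed, even if the better coin is known to be fair.

Several of our tools are classical. Building a global procedure out of tests between pairs goes back to Le Cam and Birg\'e \cite{LeCam,Birge}, and the sharpness of two-point bounds in estimation was studied by Donoho and Liu \cite{DL}. One upper bound uses the median trick \cite{JVV}, and another uses peeling, as in \cite{GC}. The doubly logarithmic cost of an unknown scale appears in the work of Farrell \cite{Farrell}, and we derive it by a second-moment computation of the kind used in adaptive testing \cite{Spokoiny}. What is specific to bandits is that the policies being combined ask for different data, and pulls that are free in one state are costly in another. We resolve this conflict by giving each state a veto on each arm.

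\section{Bandits with finitely many states}

\noindent In this section we fix the model and define the lower bound supplied by small subproblems.

\subsection{Regret of a policy}

\noindent There are $K\ge2$ arms and a set $S$ of at most $n$ states, where $n\ge2$. The state is hidden and does not change. In state $s$, arm $a$ gives independent rewards with a known law $P_{s,a}$ and mean $\theta(s,a)$. Each arm has at most $d\ge2$ possible rewards, all in $[0,1]$, so that Bernoulli arms have $d=2$. The discount factor is $\gamma\in(0,1)$ and the effective horizon is $T=1/(1-\gamma)$.

Let $\Delta(s,a)=\max_c\theta(s,c)-\theta(s,a)$. The regret in state $s$ of a possibly randomized policy $\pi$, and the optimal regret at a belief $b$, are
\begin{equation}
\R_s(\pi)=\E_s\sum_{t\ge0}\gamma^t\Delta(s,a_t),\qquad
\R^*(b)=\min_\pi\sum_s b(s)\R_s(\pi).
\end{equation}
This is the notion of regret used in \cite{HNC}.

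\subsection{The two-state bound}

\noindent Imagine that, before playing, the agent receives a random hint after which at most $m$ states remain possible. A hint corresponds to a way of writing the prior as an average of posteriors. The least helpful hint defines the \textit{$m$-state bound}
\begin{equation}
L_m(b)=\sup\Bigl\{\sum_l\lambda_l\R^*(b_l)\ :\ b=\sum_l\lambda_lb_l,\ \ |\mathrm{supp}\,b_l|\le m\Bigr\},
\end{equation}
where the supremum is over finite convex combinations of beliefs. Since $\R^*$ is concave, $L_m\le\R^*$. In fact $L_m$ is the smallest concave function that agrees with $\R^*$ on beliefs with at most $m$ states. It is thus the best lower bound that follows from concavity and the exact values of all $m$-state problems.

\subsection{Regret profiles}

\noindent A \textit{profile} assigns a target $\rho_s\ge0$ to each state. We call it \textit{$m$-wise attainable} if, for every set $U$ of at most $m$ states, some policy $\pi$ satisfies $\R_s(\pi)\le\rho_s$ for all $s\in U$. The policy may depend on $U$. A standard convexity argument (Appendix~\ref{app:dual}) links profiles to hints.

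\begin{lemma}\label{lem:dual}
If $\rho$ is $m$-wise attainable, then $L_m(b)\le\sum_sb(s)\rho_s$ for every $b$. If $b$ has full support, equality holds for some $m$-wise attainable $\rho$.
\end{lemma}

To compare $\R^*$ with $L_m$, we must therefore ask whether targets that can be met on small sets of states can be met by a single policy.

\section{Sampling with vetoes}

\noindent Helly's theorem states that finitely many convex sets in dimension $K-1$ have a common point as soon as every subfamily of at most $K$ sets does. It applies to a single decision, since the distributions over $K$ arms form a simplex of dimension $K-1$. Policies form a space of infinite dimension. Nevertheless, an approximate version holds for them with the same number $K$.

\begin{theorem}\label{thm:helly}
Let $\rho$ be a $K$-wise attainable profile of a $K$-armed bandit. For each of the three factors
\begin{equation}
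\text{(a)}\ \ F=T,\qquad
\text{(b)}\ \ F=40K^4\ln n,\qquad
\text{(c)}\ \ F=135K^4\bigl[d+\ln(1+\ln T)\bigr],
\end{equation}
there is a policy $\pi$ with $\R_s(\pi)\le F\rho_s$ for all states $s$. Consequently, for every belief $b$,
\begin{equation}
L_K(b)\le\R^*(b)\le135K^4\,\Lambda(n,d,T)\,L_K(b).
\label{eq:upper}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. In parts (b) and (c), every state may veto an arm that has been played too often for its own target, and the agent plays an arm that no state vetoes. The true state is then protected by its own vetoes, without having to be identified.

The danger is that all arms might be vetoed at once. In that event we can pick one vetoing state per arm. These are at most $K$ states, so a single policy meets all their targets, and that policy does play some arm. The vetoes are calibrated to make this a contradiction.

In part (b), the vetoes come from a vote among $O(K^2\ln n)$ independent runs of each $K$-state policy. The resulting factor depends neither on the horizon nor on the reward laws. In part (c), a state relaxes its veto when the empirical reward frequencies are unlikely under that state. The resulting factor does not depend on the number of states.

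\section{A fair coin and a poor coin}

\noindent We now show that a loss is unavoidable for two Bernoulli arms. Let $\delta_i=4^{-i}$ for $i=1,\dots,M$. There are $2M$ states $(a,i)$, with $a\in\{1,2\}$. In state $(a,i)$, coin $a$ wins with probability $1/2-\delta_i$ and the other coin is fair. The prior is
\begin{equation}
b(a,i)\propto\delta_i .
\end{equation}
The agent knows the best mean, as in \cite{BPR}, but it knows neither which coin is poor nor by how much.

\begin{theorem}\label{thm:coins}
In this bandit the profile $\rho_{(a,i)}=1/\delta_i$ is pairwise attainable for every $\gamma$. If $T\ge32^M$, then
\begin{equation}
\R^*(b)\ \ge\ \frac1{32}\ln\Bigl(1+\frac M7\Bigr)\,L_2(b).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Every two-state subproblem has bounded regret, like the symmetric problem of \cite{HNC}, and is settled after about $\delta_i^{-2}$ pulls of the poor coin. With $M$ scales, however, a fair coin is likely to imitate some poor coin $j$ for a number of pulls of order $\delta_j^{-2}\ln M$. Both coins then look poor, typically at different scales, and the agent cannot tell which appearance is genuine. It has to keep pulling one of them, and with constant probability it chooses the wrong one. About $\ln T$ scales fit within the horizon, which explains the double logarithm.

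\section{Coded rewards}

\noindent When rewards take many values, a loss appears at much shorter horizons. In our second example the state is a string of $q$ bits, and each reward reveals one random symbol of an error-correcting encoding of that string. Any two strings are told apart after a few pulls. The better arm, however, is determined by a parity that cannot be computed from few symbols.

\begin{theorem}\label{thm:code}
For every integer $q\ge1$ there is a two-armed bandit with $2^q$ states and at most $24q$ possible rewards such that, for the uniform prior $b$ and every $\gamma$,
\begin{equation}
\R^*(b)\ \ge\ \frac1{32}\min\{q/8,\,T\}\,L_2(b).
\end{equation}
\end{theorem}

The construction and proof are in Appendix~\ref{app:lower}. In both examples $L_2(b)>0$, because the prior charges two states with opposite best arms.

\section{General problem and size of the gap}

\noindent Let $G_K(n,d,T)$ be the smallest number $G$ such that $\R^*(b)\le G\,L_K(b)$ for all priors and all $K$-armed bandits with at most $n$ states, at most $d$ possible rewards per arm, and effective horizon $T$.

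\subsection{Two arms}

\noindent The two examples together match the upper bound in every regime.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all $n\ge2$, $d\ge2$ and $T>1$,
\begin{equation}
c\,\Lambda(n,d,T)\le G_2(n,d,T)\le C\,\Lambda(n,d,T).
\end{equation}
For $d=2$, the lower bound is realized by Bernoulli arms.
\end{theorem}

\begin{proof}
The upper bound is Eq.~\eqref{eq:upper}. Clearly $G_2\ge1$. Put $M=\min\{\lfloor n/2\rfloor,\lfloor\log_{32}T\rfloor\}$ and $q=\min\{\lfloor\log_2n\rfloor,\lfloor d/24\rfloor\}$. Then
\begin{align}
\min\{\ln n,\ln(1+\ln T)\}&\le\ln(5M+5)\le\ln35+\ln(1+M/7)\le\ln35+32\,G_2,\\
\min\{\ln n,T,d\}&\le\min\{24(q+1),T\}\le24+192\min\{q/8,T\}\le24+6144\,G_2 .
\end{align}
The last step in each line uses Theorem~\ref{thm:coins} or Theorem~\ref{thm:code}, and is trivial if $M=0$ or $q=0$, respectively. The sum of the two left-hand sides is at least $\Lambda$.
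\end{proof}

\subsection{Larger subproblems and more arms}

\noindent Solving bandits with three states, or with any fixed number $m\ge2$ of states, would not change this order. For two arms, Theorem~\ref{thm:helly}(b) and Lemma~\ref{lem:dual} give $\R^*(b_l)\le640\ln m\,L_2(b_l)$ whenever $b_l$ charges at most $m$ states. By concavity of $L_2$,
\begin{equation}
L_m(b)\le640\ln m\;L_2(b).
\end{equation}
The worst-case ratio $\R^*/L_m$ is therefore at least $c\Lambda/(640\ln m)$.

Adding arms that always pay zero changes $\R^*$ at no belief, since a pull of such an arm can be replaced by a pull of arm 1 whose outcome is ignored. Taking $m=K$, we obtain
\begin{equation}
\frac{c}{640\ln K}\,\Lambda(n,d,T)\ \le\ G_K(n,d,T)\ \le\ 135K^4\,\Lambda(n,d,T).
\label{eq:K}
\end{equation}
Hence $\Lambda$ is the right order for every fixed number of arms.

Subproblems with fewer than $K$ states are not enough. Take $K$ states, and in state $s$ let arm $s$ pay $0$ and all other arms pay $1$. If a belief excludes state $s$, then arm $s$ has no regret, so $L_{K-1}\equiv0$. Under the uniform prior, the first round alone has regret $1/K$.

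\section{Discussion}

\noindent We have measured how far the two-state bandit of \cite{HNC} can serve as a guide to larger problems. For two arms and a fixed number of states, two-state problems determine the optimal regret up to a constant. This holds uniformly in the prior, the reward laws and the discount factor, so it also covers the crossover between bounded and logarithmic regret. For two coins and any finite number of states, the loss is at most of order $\log\log T$. Both statements are sharp in order, and no subproblems of fixed size do better.

The results concern the optimal regret. We have not shown that IDS attains these bounds, and the veto policies take as input a profile that we have not tried to compute efficiently. It would be interesting to know whether some measure of information lets IDS match Theorem~\ref{thm:helly}. Two quantitative questions also remain open: the true dependence on $K$ in Eq.~\eqref{eq:K}, and whether subproblems with a growing number $m$ of states reduce the gap to order $1+\Lambda/\ln m$. We have not optimized the numerical constants.

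\appendix

\section{Hints and profiles}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
If $\rho$ is $m$-wise attainable and $b_l$ charges at most $m$ states, then $\R^*(b_l)\le b_l\cdot\rho$. Averaging gives the first claim.

For the second, extend $\R^*$ and $L_m$ to nonnegative vectors by positive homogeneity. The function $L_m$ is finite and concave, so it has a supergradient $\rho$ at the interior point $b$. By homogeneity, $L_m(w)\le w\cdot\rho$ for all $w\ge0$, with equality at $w=b$. In particular $\rho\ge0$.

Fix $U$ with $|U|\le m$. Let $A\subset\mathbb R^U$ be the set of vectors that dominate $(\R_s(\pi))_{s\in U}$ for some policy $\pi$. Rewards take finitely many values, so deterministic policies form a compact product space. Discounting makes each $\R_s$ continuous on it, and randomized policies give the convex hull of its image. Thus $A$ is closed, convex and stable under increasing coordinates. If $\rho|_U\notin A$, a separating hyperplane gives $w\ge0$, supported on $U$, with $w\cdot\rho<\R^*(w)=L_m(w)$. This is a contradiction.
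\end{proof}

\section{Derivation of the upper bounds}\label{app:upper}

\noindent We prove Theorem~\ref{thm:helly}. Equation~\eqref{eq:upper} follows from parts (a)--(c) by deleting the states of zero probability and applying Lemma~\ref{lem:dual}.

We use the standard representation in which rewards are drawn in advance \cite{LS}. A \textit{table} contains an infinite list of rewards for each arm, and the $j$-th pull of an arm returns the $j$-th entry of its list. A policy is a deterministic function of its observations and of an independent seed. Let $N_a(t)$ count the pulls of $a$ in rounds $0,\dots,t$. Then
\begin{equation}
\sum_{t\ge0}\gamma^t\mathbf 1\{a_t=a\}=(1-\gamma)\sum_{t\ge0}\gamma^tN_a(t).
\label{eq:abel}
\end{equation}
Since every pull up to round $t$ has weight at least $\gamma^t$, we also have
\begin{equation}
\Delta(s,a)\,\E_sN_a(t)\le\gamma^{-t}\R_s(\pi).
\label{eq:count}
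\end{equation}

Suppose that only the first $n_c$ entries of each list $c$ are available. Run a policy on them until it first tries to pull an arm whose entries are exhausted. We say that it \textit{requests} that arm. This happens no later than round $\sum_cn_c$. Hence, for the run on the full table with the same seed,
\begin{equation}
\text{the policy requests }a\quad\Longrightarrow\quad N_a\Bigl(\sum_cn_c\Bigr)\ge n_a+1 .
\label{eq:request}
\end{equation}

For each tuple $\sigma=(\sigma_1,\dots,\sigma_K)\in S^K$, fix a policy $\pi_\sigma$ with $\R_s(\pi_\sigma)\le\rho_s$ for all $s\in\{\sigma_1,\dots,\sigma_K\}$.

\subsection*{Part (a): a single decision}

\noindent Let $C_s$ be the set of distributions $p$ over arms with $\sum_ap_a\Delta(s,a)\le\rho_s$. The law of the first action of $\pi_\sigma$ belongs to $C_{\sigma_1}\cap\dots\cap C_{\sigma_K}$. By Helly's theorem, some $p$ belongs to every $C_s$. Sampling from $p$ in every round gives $\R_s\le T\rho_s$.

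\subsection*{Part (b): vetoes from votes}

\noindent\textit{The policy.} Let $h=\lceil K\ln n\rceil\ge2$ and $k=Kh$. The agent plays in blocks numbered $0,1,\dots$, each made of $k$ pulls of one arm. The $l$-th reward of each block is assigned to table $l$. Given the state, this defines $k$ independent tables. If arm $c$ has received $n_c$ blocks, the first $n_c$ entries of list $c$ are available in every table.

For each $\sigma$ and each $l$, take a copy of $\pi_\sigma$ with its own independent seed, fixed throughout. Before each block, run this copy on the available part of table $l$. We say that $\sigma$ \textit{endorses} $a$ if at least $h$ of its $k$ copies request $a$. A state $s$ \textit{vetoes} $a$ if no tuple $\sigma$ with $\sigma_a=s$ endorses $a$. The agent gives the next block to an arm that no state vetoes.

Such an arm exists. Otherwise, choose for each $a$ a state $\sigma_a$ that vetoes it. The resulting tuple endorses no arm. But each of its $Kh$ copies requests one of the $K$ arms, so some arm is requested at least $h$ times.

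\medskip
\noindent\textit{The regret.} Fix the true state $s$ and an arm $a$ with $\Delta(s,a)>0$. Let $B_a(t)$ count the blocks given to $a$ among blocks $0,\dots,t$. Let $N_a^{\sigma,l}(t)$ be the pull count of copy $(\sigma,l)$ when it is run on the whole of table $l$.

If $B_a(t)\ge1$, consider the last of these blocks. State $s$ did not veto it, so some $\sigma$ with $\sigma_a=s$ endorsed $a$. By Eq.~\eqref{eq:request}, at least $h$ indices $l$ satisfy $N_a^{\sigma,l}(t)\ge B_a(t)$.

For a fixed $\sigma$ with $\sigma_a=s$, the $k$ variables $N_a^{\sigma,l}(t)$ are independent. By Eq.~\eqref{eq:count}, their means are at most $\mu_t=\gamma^{-t}\rho_s/\Delta(s,a)$. Markov's inequality and a union bound over tuples and sets of indices give, for $x>0$,
\begin{equation}
\Pp_s\bigl(B_a(t)\ge x\bigr)\le n^{K-1}\binom{Kh}{h}\Bigl(\frac{\mu_t}{x}\Bigr)^h\le\Bigl(\frac{e^2K\mu_t}{x}\Bigr)^h ,
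\end{equation}
where we used $n^{K-1}\le e^h$ and $\binom{Kh}{h}\le(eK)^h$. Integrating the minimum of this bound and $1$ yields $\E_sB_a(t)\le2e^2K\mu_t$.

Block $t$ has total discounted weight at most $k\gamma^{kt}$. By Eq.~\eqref{eq:abel} with $\gamma^k$ in place of $\gamma$, the regret due to arm $a$ is at most
\begin{equation}
\Delta(s,a)\,k(1-\gamma^k)\sum_{t\ge0}\gamma^{kt}\,\E_sB_a(t)
\le2e^2Kk\,\frac{1-\gamma^k}{1-\gamma^{k-1}}\,\rho_s\le20K^2h\,\rho_s ,
\end{equation}
because the fraction is at most $k/(k-1)\le4/3$. Summing over arms and using $h\le2K\ln n$ proves (b).

\subsection*{Part (c): vetoes from empirical frequencies}

\noindent We write $\KL$ for the relative entropy and $\kl$ for its Bernoulli version. Integration of the tail shows that, for a nonnegative random variable $X$ and $0<\epsilon<1$,
\begin{equation}
\Pp(X\ge x)\le Q/x\ \ \text{for all }x>0\quad\Longrightarrow\quad\E X^\epsilon\le\frac{Q^\epsilon}{1-\epsilon}.
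\label{eq:tail}
\end{equation}
We need one concentration estimate. Its reduction to binomial variables is taken from Agrawal \cite{Agrawal}.

\begin{lemma}\label{lem:conc}
Let $\hat P_u$ be the empirical law of the first $u$ of a sequence of independent samples from a law $P$ on at most $d$ points. Put $W(t)=\max_{1\le u\le t}u\,\KL(\hat P_u\|P)$, with $W(0)=0$, and $Q_t=3^{d-1}[1+\log_2(t+1)]$. Then $\Pp(W(t)\ge z)\le Q_te^{-z/4}$ for all $z$.
\end{lemma}

\begin{proof}
Assume $z>0$, and discard the points of zero probability. Let $c_1,c_2,\dots$ be the counts of the remaining points among $u$ samples, and let $u_j=\sum_{i\ge j}c_i$. By the chain rule, $u\,\KL(\hat P_u\|P)$ is a sum of at most $d-1$ terms
\[
V_j=u_j\,\kl\Bigl(c_j/u_j,\ P_j\big/\textstyle\sum_{i\ge j}P_i\Bigr),
\]
with $V_j=0$ if $u_j=0$. Given the earlier counts, $c_j$ is binomial, and Chernoff's bound gives $V_j\ge y$ with probability at most $2e^{-y}$. By Eq.~\eqref{eq:tail}, the conditional mean of $e^{V_j/2}$ is at most $2\sqrt2<3$. Hence $\E\exp[\frac u2\KL(\hat P_u\|P)]\le3^{d-1}$.

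The empirical laws $(\hat P_v)_{v\ge u}$ form a reversed martingale, and $\exp[\frac u2\KL(\cdot\|P)]$ is convex. If $v\,\KL(\hat P_v\|P)\ge z$ for some $u\le v<2u$, then this function is at least $e^{z/4}$ at $\hat P_v$. By Doob's inequality, this event has probability at most $3^{d-1}e^{-z/4}$. Summing over the powers of two $u\le t$ concludes the proof.
\end{proof}

\noindent\textit{The policy.} Let $\ell=d+\ln(1+\ln T)\ge2$ and $k=\lceil4K^2\ell\rceil$. At the start of round $t$, let $n_c$ be the number of pulls of arm $c$ and $\hat P_c$ their empirical law, chosen arbitrarily if $n_c=0$. Define
\begin{equation}
Z_s=\sum_{c:\,n_c>0}n_c\,\KL(\hat P_c\|P_{s,c}).
\end{equation}
State $s$ vetoes arm $a$ if $Z_s<\infty$ and
\begin{equation}
\Delta(s,a)(n_a+1)>eKk\,\rho_s\,\gamma^{-t/k}\,e^{KZ_s/k}.
\label{eq:veto}
\end{equation}
The agent pulls an arm that no state vetoes.

To see that one exists, suppose that each arm $a$ is vetoed by a state $\sigma_a$. Let $m_c=\lfloor n_c/k\rfloor$. Run $\pi_\sigma$ on artificial lists made of $m_c$ independent samples from $\hat P_c$. Some arm $a$ is requested with probability $p\ge1/K$. Put $s=\sigma_a$, and let $p'$ be the probability of the same request when the lists are drawn from the laws $P_{s,c}$ instead. Data processing and the inequality $(1-p)\ln(1-p)\ge-p$ give
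\begin{equation}
p\ln\frac p{p'}-p\le\kl(p,p')\le\frac{Z_s}{k},
\qquad\text{so that}\qquad p'\ge\frac{e^{-KZ_s/k}}{eK}.
\end{equation}
On the other hand, $\sum_cm_c\le t/k$. Equations~\eqref{eq:count} and \eqref{eq:request} therefore give
\begin{equation}
\Delta(s,a)(m_a+1)\,p'\le\gamma^{-t/k}\rho_s .
\end{equation}
Since $n_a+1\le k(m_a+1)$, these two bounds contradict Eq.~\eqref{eq:veto}.

\medskip
\noindent\textit{The regret.} Fix the true state $s$. Let $W_c(t)$ be the variable of Lemma~\ref{lem:conc} for the list of arm $c$. These $K$ variables are independent and almost surely finite, and $Z_s\le\sum_cW_c(t)$ in all rounds up to $t$. The last pull of $a$ up to round $t$, if there is one, was not vetoed by $s$. Hence
\begin{equation}
\Delta(s,a)N_a(t)\le eKk\,\rho_s\,\gamma^{-t/k}\prod_ce^{KW_c(t)/k}.
\end{equation}
Apply Eq.~\eqref{eq:tail} to $X=e^{W_c(t)/4}$ with $\epsilon=4K/k$. Since $K\epsilon\le1/\ell\le1/2$, the product has mean at most $Q_t^{K\epsilon}/(1-K\epsilon)\le2Q_t^{1/\ell}$.

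Let $g=\sqrt\gamma$. Then $\gamma^{1-1/k}\le g$ and $1-\gamma\le2(1-g)$. By Eq.~\eqref{eq:abel}, the regret due to arm $a$ is at most
\begin{equation}
4eKk\,\rho_s\sum_{t\ge0}(1-g)g^t\,Q_t^{1/\ell}
\le4eKk\,\rho_s\bigl[3^{d-1}(2+\log_2T)\bigr]^{1/\ell}\le12eKk\,\rho_s .
\end{equation}
The first step is Jensen's inequality, using $\sum_t(1-g)g^t(t+1)=1/(1-g)\le2T$. The second uses $3^{d-1}(2+\log_2T)\le3^d(1+\ln T)\le3^\ell$. Summing over arms and using $k\le\frac{33}8K^2\ell$ gives $\R_s\le135K^4\ell\,\rho_s$, which proves (c).

\section{Derivation of the lower bounds}\label{app:lower}

\subsection*{A fair coin and a poor coin}

\noindent We prove Theorem~\ref{thm:coins}.

\medskip
\noindent\textit{Pairs of states.} If two states have the same poor coin, always playing the other coin gives zero regret. Consider then the pair $(1,i),(2,j)$. Let $X_1(u)$ be the log-likelihood ratio of the first $u$ rewards of coin 1, for the winning probability $1/2-\delta_i$ against $1/2$. Define $X_2(u)$ for coin 2 in the same way, with $\delta_j$. The policy pulls a coin whose current log-likelihood ratio is smallest.

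In state $(1,i)$, the process $e^{X_2}$ is a nonnegative martingale of mean one. The variable $Y=\sup_{u\ge0}X_2(u)\ge0$ therefore satisfies $\Pp(Y>y)\le e^{-y}$, so $\E Y\le1$. Coin 1 is pulled at most $\tau=\min\{u:X_1(u)>Y\}$ times. The random walk $X_1$ is independent of $Y$. Its increments are smaller than $1$ and have mean $\kl(\frac12-\delta_i,\frac12)\ge2\delta_i^2$. Wald's identity, applied conditionally on $Y$, gives
\begin{equation}
\E\tau\le\frac{\E Y+1}{2\delta_i^2}\le\delta_i^{-2}.
\end{equation}
The regret is thus at most $1/\delta_i$. The argument for $(2,j)$ is symmetric, so $\rho$ is pairwise attainable.

\medskip
\noindent\textit{A fair coin imitates a poor one.} Let $x=\frac14\ln(1+M/7)$ and $m_i=\lfloor x/\delta_i^2\rfloor$. Let $\nu_0$ be the law of an infinite list of fair tosses. Let $\nu_i$ be the law of a list of independent tosses in which the first $m_i$ win with probability $1/2-\delta_i$ and the rest are fair. The densities $f_i=d\nu_i/d\nu_0$ satisfy
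\begin{equation}
\E_{\nu_0}f_if_j=(1+4\delta_i\delta_j)^{\min\{m_i,m_j\}}
\le\exp\bigl(4x\,4^{-|i-j|}\bigr)\le1+4^{-|i-j|}\,\frac M7,
\end{equation}
where the last step uses the convexity of the exponential. The mixture $\bar\nu=M^{-1}\sum_{i=1}^M\nu_i$ therefore obeys
\begin{equation}
\chi^2(\bar\nu\|\nu_0)\le\frac17\sum_{j\in\mathbb Z}4^{-|j|}=\frac5{21},
\qquad
\mathrm{TV}(\bar\nu,\nu_0)\le\frac12\sqrt{\chi^2(\bar\nu\|\nu_0)}\le\frac14 .
\label{eq:TV}
\end{equation}

\medskip
\noindent\textit{All states together.} Fix any policy and put $t_*=2m_M$. Let $E_{a,i}$ be the event $N_a(t_*)>m_i$. Rounds $0,\dots,t_*$ contain $2m_M+1$ pulls, so $E_{1,i}\cup E_{2,j}$ always occurs. Writing $\Pp_{ij}$ for the law under which the two lists are drawn from $\nu_i\otimes\nu_j$, we have
\begin{equation}
\Pp_{ij}(E_{1,i})+\Pp_{ij}(E_{2,j})\ge1 .
\label{eq:race}
\end{equation}

The event $E_{1,i}$ is determined by the seed, the list of coin 2 and the first $m_i$ entries of the list of coin 1. These $m_i$ entries have the same law under $\nu_i$ as in state $(1,i)$. In that state the list of coin 2 has law $\nu_0$. Equation~\eqref{eq:TV} then gives
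\begin{equation}
\frac1M\sum_j\Pp_{ij}(E_{1,i})\le\Pp_{(1,i)}(E_{1,i})+\frac14 ,
\end{equation}
and the same holds with the coins exchanged. Averaging Eq.~\eqref{eq:race} over $i$ and $j$, we obtain
\begin{equation}
\frac1{2M}\sum_{a,i}\Pp_{(a,i)}(E_{a,i})\ge\frac14 .
\label{eq:quarter}
\end{equation}

Now $t_*\le2x\,16^M\le\frac12\,32^M\le T/2$, so $\gamma^{t_*}\ge1-t_*/T\ge1/2$. By Eq.~\eqref{eq:count},
\begin{equation}
\R_{(a,i)}(\pi)\ge\tfrac12\,\delta_i(m_i+1)\,\Pp_{(a,i)}(E_{a,i})\ge\frac x2\,\rho_{(a,i)}\,\Pp_{(a,i)}(E_{a,i}).
\end{equation}
The prior makes $b(s)\rho_s$ independent of $s$. Equation~\eqref{eq:quarter} and Lemma~\ref{lem:dual} then give
\[
\R^*(b)\ge\frac x8\sum_sb(s)\rho_s\ge\frac x8\,L_2(b),
\]
as claimed.

\subsection*{Coded rewards}

\noindent We prove Theorem~\ref{thm:code}.

\medskip
\noindent\textit{The code.} Let $D=6q$. There are vectors $u_1,\dots,u_D\in\mathbb F_2^q$ such that every nonzero $z\in\mathbb F_2^q$ satisfies $\langle u_l,z\rangle=1$ for at least $D/4$ indices $l$. This is the usual random coding argument: for independent uniform vectors, Hoeffding's inequality bounds the failure probability by $2^qe^{-D/8}<1$. The number of sums of at most $q/8$ of these vectors is at most
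\[
\sum_{j\le q/8}\binom Dj\le(48e)^{q/8}<2^q .
\]
Choose a vector $v$ that is not such a sum.

\medskip
\noindent\textit{The bandit.} The states are the vectors $z\in\mathbb F_2^q$. The poor arm is arm 1 if $\langle v,z\rangle=0$, and arm 2 otherwise. Let $\delta=1/(4q)$, and fix $2D$ distinct numbers $\xi(l,y)\in[\frac14,\frac12]$, for $l\le D$ and $y\in\mathbb F_2$.

A pull of either arm draws $l$ uniformly and pays $\frac12\pm\xi$, where $\xi=\xi(l,\langle u_l,z\rangle)$. The plus sign has probability $\frac12$ for the good arm and $\frac12-\delta/(2\xi)$ for the poor arm. The two means are $\frac12$ and $\frac12-\delta$, and there are at most $4D=24q$ possible rewards.

\medskip
\noindent\textit{Pairs of states.} Each reward reveals $l$ and $\langle u_l,z\rangle$. Given two distinct states, each pull rules out the false one with probability at least $1/4$. Pulling arm 1 until this happens, and the good arm afterwards, has regret at most $4\delta$ in both states. By Lemma~\ref{lem:dual}, $L_2(b)\le4\delta$.

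\medskip
\noindent\textit{All states together.} Suppose first that all signs are fair. After $t\le q/8$ pulls, the posterior is uniform on an affine subspace defined by at most $t$ of the vectors $u_l$. Their span does not contain $v$, so $\langle v,z\rangle$ is still uniform. Any policy then picks the poor arm in round $t$ with probability $1/2$.

The true law of each pull differs from the law with fair signs by at most $2\delta$ in total variation. In the true bandit, the probability of picking the poor arm is therefore at least $\frac12-2\delta t\ge\frac14$. It follows that
\begin{equation}
\R^*(b)\ge\frac\delta4\sum_{t=0}^{\lfloor q/8\rfloor}\gamma^t
\ge\frac\delta4\,T\bigl(1-e^{-q/(8T)}\bigr)\ge\frac\delta8\min\{q/8,\,T\}.
\end{equation}
Together with $L_2(b)\le4\delta$, this proves the theorem.

\begin{thebibliography}{99}
\bibitem{LS} T. Lattimore and C. Szepesv\'ari, \textit{Bandit Algorithms} (Cambridge University Press, 2020).
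\bibitem{Gittins} J. C. Gittins, Bandit processes and dynamic allocation indices, J. R. Stat. Soc. B \textbf{41}, 148 (1979).
\bibitem{Feldman} D. Feldman, Contributions to the ``two-armed bandit'' problem, Ann. Math. Statist. \textbf{33}, 847 (1962).
\bibitem{Kelley} T. A. Kelley, A note on the Bernoulli two-armed bandit problem, Ann. Statist. \textbf{2}, 1056 (1974).
\bibitem{Keener} R. Keener, Further contributions to the ``two-armed bandit'' problem, Ann. Statist. \textbf{13}, 418 (1985).
\bibitem{HNC} A. Hirling, G. Nicoletti, and A. Celani, Information-directed sampling for bandits: a primer, arXiv:2512.20096 (2025).
\bibitem{RVR} D. Russo and B. Van Roy, Learning to optimize via information-directed sampling, Oper. Res. \textbf{66}, 230 (2018).
\bibitem{LR} T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, Adv. Appl. Math. \textbf{6}, 4 (1985).
\bibitem{GL} T. L. Graves and T. L. Lai, Asymptotically efficient adaptive choice of control laws in controlled Markov chains, SIAM J. Control Optim. \textbf{35}, 715 (1997).
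\bibitem{KLVS} J. Kirschner, T. Lattimore, C. Vernade, and C. Szepesv\'ari, Asymptotically optimal information-directed sampling, COLT (2021), arXiv:2011.05944.
\bibitem{BPR} S. Bubeck, V. Perchet, and P. Rigollet, Bounded regret in stochastic multi-armed bandits, COLT (2013).
\bibitem{LM} T. Lattimore and R. Munos, Bounded regret for finite-armed structured bandits, NeurIPS (2014), arXiv:1411.2919.
\bibitem{GMS} A. Garivier, P. M\'enard, and G. Stoltz, Explore first, exploit next: the true shape of regret in bandit problems, Math. Oper. Res. \textbf{44}, 377 (2019).
\bibitem{FKQR} D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, The statistical complexity of interactive decision making, arXiv:2112.13487 (2021).
\bibitem{GM} S. Guha and K. Munagala, Approximation algorithms for Bayesian multi-armed bandit problems, arXiv:1306.3525 (2013).
\bibitem{SV} M. Sellke and G. Valiant, Thompson sampling is 2-competitive for mistakes, arXiv:2607.12389 (2026).
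\bibitem{LeCam} L. Le Cam, Convergence of estimates under dimensionality restrictions, Ann. Statist. \textbf{1}, 38 (1973).
\bibitem{Birge} L. Birg\'e, Approximation dans les espaces m\'etriques et th\'eorie de l'estimation, Z. Wahrsch. Verw. Gebiete \textbf{65}, 181 (1983).
\bibitem{DL} D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, Ann. Statist. \textbf{19}, 633 (1991).
\bibitem{JVV} M. R. Jerrum, L. G. Valiant, and V. V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theor. Comput. Sci. \textbf{43}, 169 (1986).
\bibitem{GC} A. Garivier and O. Capp\'e, The KL-UCB algorithm for bounded stochastic bandits and beyond, COLT (2011).
\bibitem{Farrell} R. H. Farrell, Asymptotic behavior of expected sample size in certain one sided tests, Ann. Math. Statist. \textbf{35}, 36 (1964).
\bibitem{Spokoiny} V. G. Spokoiny, Adaptive hypothesis testing using wavelets, Ann. Statist. \textbf{24}, 2477 (1996).
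\bibitem{Agrawal} R. Agrawal, Finite-sample concentration of the multinomial in relative entropy, IEEE Trans. Inf. Theory \textbf{66}, 6297 (2020).
\end{thebibliography}

\end{document}
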